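# STATIONARY AND NONSTATIONARY PROJECTION METHODS FOR QUASI COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Noor's projection algorithm for the problem

$$u-m(u)\ge 0,\qquad T(u)\ge 0,\qquad (u-m(u),T(u))=0$$

allows the diagonal step matrix to vary, but was analyzed with this matrix held fixed. We ask whether anything is lost by fixing it. Let $T$ be Lipschitz continuous, let $m$ be a contraction, and let the two satisfy a joint uniform P-condition. We prove that an explicit sequence of step matrices, independent of the data, gives global convergence, and that a suitable periodic sequence gives global linear convergence. For $T(u)=Mu+q$ and the mappings with $|m(u)-m(v)|\le N|u-v|$ the result is exact: convergence can be obtained for all $q$ and $m$ if and only if the solution is unique for all $q$ and $m$. Each single problem satisfying our hypotheses is also solved by some fixed step matrix. However, there is a linear example of order five, satisfying the same hypotheses, in which no fixed parameters make the Jacobi form or either SOR form globally asymptotically stable for all $q$.

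**KEY WORDS AND PHRASES.** Quasi complementarity problem, projected relaxation, nonstationary iteration, P-function, convergence.

**AMS SUBJECT CLASSIFICATION CODE.** 90C33, 65K15, 49J40.

## 1. INTRODUCTION.

Projected relaxation is among the simplest methods for complementarity problems, since a step needs only an evaluation of the mapping and a truncation. Mangasarian [1] gave a scheme containing the projected Jacobi and SOR methods and studied it for symmetric matrices. Ahn [2] treated nonsymmetric matrices under a spectral radius condition. In the quasi, or implicit, complementarity problem the obstacle depends on the unknown. Pang [3] proved the convergence of a splitting method for this problem, and Noor [4] extended the scheme of Mangasarian to it. Algorithm 3.2 of [4] contains a sequence of step matrices $E_k$. Before the analysis begins, this sequence is made constant as a simplification.

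The later convergence theorems known to us for such splitting iterations assume definiteness, diagonal dominance or a norm condition, together with a bound on the variation of the obstacle. See Hong and Li [5] and Wang, Cao and Shi [6], and the survey [7] for fixed obstacles. Strongly monotone problems with a moving set are treated by Nesterov and Scrimali [8] and by Jardim, Sagastizábal and Solodov [9]. Conditions of P-matrix type, which are the natural ones for uniqueness [10,11], have been reached by methods of other kinds, such as smoothing Newton methods [12] and projections onto a nonconvex set [13].

We ask whether the simplification made in [4] is harmless, and we show that it is not. With variable $E_k$, the algorithm converges on boxes for every Lipschitz $T$ and contractive $m$ satisfying a joint P-condition. This gives a necessary and sufficient condition in place of the spectral condition of [4]. For every such problem a constant matrix also works. But for the Jacobi and SOR forms this matrix may have to depend on the vector $q$, even when $T$ and $m$ are linear.

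Widely separated diagonal steps go back to Fisher and Fuller [14] for linear equations. Passing to a limit on one time scale after another is familiar from Borkar [15]. A moving obstacle creates a new difficulty: a coordinate with a small step need not move slowly, because the obstacle can push it. The limiting motion is then a reflected path, as in Harrison and Reiman [16]. Our counterexample was suggested by the spiralling reflected paths of Bernard and El Kharroubi [17], and by the oscillations that rate limits cause in feedback loops.

Section 2 gives the hypotheses and Section 3 the algorithms. Convergence is proved in Section 4, and the counterexample is given in Section 5.

## 2. PRELIMINARIES AND BASIC RESULTS.

We use the Euclidean inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Absolute values and inequalities between vectors or matrices are taken entrywise, and $\sigma$ denotes the spectral radius. Throughout, $C=C_1\times\dots\times C_n$ is a product of nonempty closed intervals, possibly unbounded, and $g(u)=u-m(u)$.

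The problem is to find $u\in m(u)+C$ such that

$$(T(u),v-u)\ge0\quad\text{for all }v\in m(u)+C. \tag{2.1}$$

For $C=\mathbb R^n_+$ this is the quasi complementarity problem. When also $T(u)=Mu+q$, it reads

$$u-m(u)\ge0,\qquad Mu+q\ge0,\qquad (u-m(u),Mu+q)=0. \tag{2.2}$$

**Definition 2.1.** Let $\beta,\mu>0$ and $0\le\gamma<1$. Problem (2.1) belongs to the class $\mathcal Q(\beta,\gamma,\mu)$ if $T$ and $m$ are Lipschitz continuous on $\mathbb R^n$ with constants $\beta$ and $\gamma$, and if for all $u,v$ there are an index $i$ and a sign $\varsigma=\pm1$ such that

$$\varsigma(u_i-v_i),\quad \varsigma(g_i(u)-g_i(v)),\quad \varsigma(T_i(u)-T_i(v))\ \ge\ \mu\|u-v\|. \tag{2.3}$$

For $m=0$, condition (2.3) says that $T$ is a uniform P-function. For the linear problem, the hypothesis on the obstacle in [3,4] is

$$|m(u)-m(v)|\le N|u-v|\quad\text{for all }u,v, \tag{2.4}$$

where $N\ge0$ is a given matrix. We shall use the following condition on $M$ and $N$:

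$$\text{for each }x\ne0\text{ there is an }i\text{ with }\ x_i(Mx)_i>0\ \text{ and }\ |x_i|>(N|x|)_i. \tag{2.5}$$

**Lemma 2.1.** (a) Let $T$ be strongly monotone with constant $\alpha$, and let $T$ and $m$ have Lipschitz constants $\beta$ and $\gamma<\alpha/\beta$. Then the problem is in $\mathcal Q(\beta,\gamma,\mu)$ for some $\mu$.

(b) Let (2.5) hold. After one positive diagonal change of variables, all problems with $T(u)=Mu+q$ and $m$ satisfying (2.4) lie in a single class $\mathcal Q(\beta,\gamma,\mu)$.

PROOF. (a) Put $x=u-v$, $y=g(u)-g(v)$, $z=\alpha\beta^{-2}(T(u)-T(v))$ and $c=\alpha^2/\beta^2-\gamma^2>0$. Then $\|x-y\|^2+\|x-z\|^2\le(1-c)\|x\|^2$. Hence, for some $i$,

$$x_i^2-(x_i-y_i)^2-(x_i-z_i)^2\ge c\|x\|^2/n.$$

So $|x_i|$ exceeds both $|x_i-y_i|$ and $|x_i-z_i|$ by at least $c\|x\|/(2n)$. This gives (2.3).

(b) Applying (2.5) to a Perron vector of $N$ gives $\sigma(N)<1$. Choose positive vectors $a,b$ with $Na<a$ and $N^Tb<b$, and let $D=\operatorname{diag}(\sqrt{b_i/a_i})$. Both $DND^{-1}$ and its transpose strictly decrease the positive vector $Da=D^{-1}b$, so $\|DND^{-1}\|<1$.

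Replace $u,T,m,C$ by $Du,DT,Dm,DC$. Then $m$ becomes a contraction and (2.5) is preserved. The continuous function $\max_i\min\{x_i(Mx)_i,\ |x_i|-(N|x|)_i\}$ has a positive minimum $\mu$ on the unit sphere. Together with (2.4), this gives (2.3). ∎

## 3. ALGORITHMS.

Define $\varphi$ componentwise by $\varphi_i(a,c)=a-P_{C_i}(a-c)$, where $P$ denotes the projection. This number is the median of $a-\sup C_i$, $c$ and $a-\inf C_i$. The following properties are immediate.

(P1) $\varphi_i(a',c')-\varphi_i(a,c)$ lies between $a'-a$ and $c'-c$.

(P2) Whether $\varphi_i(a,c)=0$ depends only on $a$ and the sign of $c$.

(P3) If $a\in C_i$, then $\varphi_i(a,c)$ lies between $0$ and $c$.

The solutions of (2.1) are the zeros of the residual $r(u)=\varphi(g(u),T(u))$.

**Lemma 3.1.** For a problem in $\mathcal Q(\beta,\gamma,\mu)$, condition (2.3) remains true with $r$ in place of $T$. There is a unique solution $u^*$, and

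$$\mu\|u-u^*\|\le\|r(u)\|\le(2+\beta)\|u-u^*\|. \tag{3.1}$$

PROOF. The first assertion follows from (P1). It gives $\|r(u)-r(v)\|\ge\mu\|u-v\|$, so $r$ is injective with closed range. The range is open by invariance of domain, so $r$ is onto. The upper bound follows from (P1). ∎

Fix $0<\lambda\le1$. Let $L_k$ be any strictly lower or strictly upper triangular matrices with $\|L_k\|\le\ell$, and let $E_k$ be positive diagonal matrices. The following is the common form of Algorithms 3.1–3.3 of [4], with the scalar step absorbed in $E_k$.

**ALGORITHM 3.1 [4].** Given $u^0\in\mathbb R^n$, compute

$$u^{k+1}=(1-\lambda)u^k+\lambda m(u^k)+\lambda P_C\big[u^k-m(u^k)-E_k\{T(u^k)+L_k(u^{k+1}-u^k)\}\big].$$

Since $L_k$ is strictly triangular, $u^{k+1}$ is computed explicitly, one component at a time. Writing $\Delta u^k=u^{k+1}-u^k$, we have

$$\Delta u^k=-\lambda\varphi(g(u^k),E_kb^k),\qquad b^k=T(u^k)+L_k\Delta u^k. \tag{3.2}$$

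By (P2), the fixed points are exactly the solutions of (2.1). The change of variables in Lemma 2.1(b) leaves $E_k$ unchanged and replaces $L_k$ by $DL_kD^{-1}$.

For a problem in $\mathcal Q(\beta,\gamma,\mu)$, if $\|E_k\|\le1/(1+2\ell)$, then (P1) gives $\|\Delta u^k\|\le(2+\beta)\|u^k-u^*\|+\frac12\|\Delta u^k\|$. Hence

$$\|u^{k+1}-u^*\|\le\Lambda\|u^k-u^*\|,\qquad\Lambda=5+2\beta. \tag{3.3}$$

We propose two choices of the step matrices.

**ALGORITHM 3.2 (Vanishing steps).** Choose distinct numbers $\omega_1,\dots,\omega_n\in(0,1)$, and use

$$E_k=\operatorname{diag}\big((k+1)^{-\omega_1},\dots,(k+1)^{-\omega_n}\big).$$

**ALGORITHM 3.3 (Periodic steps).** Choose $0<\varepsilon<1$ and a positive integer $H$. For a permutation $\pi$ of $1,\dots,n$, put

$$E^\pi=\operatorname{diag}(\varepsilon^{\pi(1)},\dots,\varepsilon^{\pi(n)}).$$

Run through the $n!$ matrices $E^\pi$ cyclically, using each for $H$ consecutive steps.

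## 4. CONVERGENCE ANALYSIS.

Until Corollary 4.1, the problem belongs to $\mathcal Q(\beta,\gamma,\mu)$, and we put $s_i=|T_i(u^*)|$. At distance $R$ from the solution, the effective step of coordinate $i$ is its nominal step multiplied by $1+s_i/R$. The main lemma says that the error falls when the small effective steps are well separated.

**Lemma 4.1.** There is a number $0<\theta<1/(1+2\ell)$, depending only on $n,\beta,\gamma,\mu,\lambda,\ell$, with the following property. Let $R>0$, $0<e_i\le\theta$ and $\delta_i=e_i(1+s_i/R)$. Suppose that

$$\delta_i\le\theta\delta_j\quad\text{whenever }i\ne j\text{ and }\delta_i\le\delta_j\le1. \tag{4.1}$$

Let $u^0,\dots,u^W$ be consecutive iterates of Algorithm 3.1, where $W\theta\min_ie_i\ge1$. Suppose that $\|u^k-u^*\|\le R$ for $k\le W$, and that $|(E_k)_{ii}-e_i|\le\theta e_i$ for all $i$ and all $k<W$. Then $\|u^W-u^*\|\le R/\Lambda$.

PROOF. Otherwise there is a sequence of counterexamples with $\theta\to0$, and hence $W\to\infty$. All limits below refer to this sequence.

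Translate and rescale $u$, $m$ and $C$, and divide $T$ by $R$, so that $u^*=0$, $m(0)=0$ and $R=1$. This preserves the class and the iteration. Write $g^k=g(u^k)$ and $r^k=r(u^k)$. Then

$$0\in C,\qquad \|u^k\|\le1,\qquad \|g^k\|\le2,\qquad \|r^k\|\le2+\beta.$$

Passing to a subsequence and relabelling, we may assume the following:

- $\delta_1\ge\dots\ge\delta_n$;
- the endpoints of $C_i$ converge in $[-\infty,\infty]$ to those of an interval $\bar C_i$;
- $e_iT_i(0)\to c_i\in[-\infty,\infty]$, and so $\delta_i\to|c_i|$.

Call a quantity depending on $k$ *negligible* if, for each fixed $c>0$, it tends to zero uniformly for $k\ge cW$. We shall prove that $r^k$ is negligible. By (3.1) this gives $u^W\to0$, a contradiction.

*Step 1. The increments are negligible.* We have $(E_kb^k)_i\to c_i$ uniformly in $k$. Let $\psi_i(a)$ be the median of $a-\sup\bar C_i$, $c_i$ and $a-\inf\bar C_i$. By (P2), $\psi_i(0)=\lim\varphi_i(0,e_iT_i(0))=0$. Thus $\psi_i$ is finite and piecewise linear, with slopes $0$ and $1$. From (3.2),

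$$\Delta u^k=-\lambda\psi(g^k)+o(1).$$

Put $\Phi(a)=\sum_i\int_0^{a_i}\psi_i$. The form of the $\psi_i$ gives a constant $B_0$ such that

$$\tfrac12\|\psi(a)\|^2\le\Phi(a)\le B_0\|\psi(a)\|^2\quad\text{for }\|a\|\le2.$$

The gradient of $\Phi$ has Lipschitz constant $1$. Also $\lambda\le1$, and $(\Delta u^k,\Delta g^k)\ge0$ because $m$ is a contraction. Therefore

$$\begin{aligned}\Phi(g^{k+1})-\Phi(g^k)&\le-(\Delta u^k,\Delta g^k)+\tfrac12\|\Delta g^k\|^2+o(1)\\&=\tfrac12\|m(u^{k+1})-m(u^k)\|^2-\tfrac12\|\Delta u^k\|^2+o(1)\\&\le-\frac{(1-\gamma^2)\lambda^2}{2B_0}\,\Phi(g^k)+o(1).\end{aligned}$$

Hence $\Phi(g^k)$, $\psi(g^k)$ and $\Delta u^k$ are negligible. So is the distance from $g^k$ to $C$, since $a-\psi_i(a)\in\bar C_i$.

If $\bar C_i=\{0\}$, then $g_i^k$ and $r_i^k$ are negligible. Suppose next that $c_i>0$. Then $T_i(0)\to\infty$ and $\inf C_i=0$. The function $\psi_i$ vanishes only at $0$, so $g_i^k$ is negligible. Since $\varphi_i(0,T_i(u^k))=0$, (P1) gives $|r_i^k|\le|g_i^k|$, and $r_i^k$ is negligible. The case $c_i<0$ is symmetric.

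Call the remaining indices *slow*. For them, $\delta_i\to0$ and $\bar C_i$ has more than one point.

*Step 2. The limiting path.* We treat the slow indices in increasing order. Let $j$ be slow, and let $I$ be the set of slow indices $i\ge j$. We may assume that $r_i^k$ is negligible for $i\notin I$. Suppose that $r_j^k$ is not. Along a subsequence there are then $c>0$ and $k_1\ge cW$ with $|r_j^{k_1}|\ge c$. From now on $k\ge cW/2$.

Put $F^k=T_j(u^k)/(1+s_j)$, so that $|F^k|\le1+\beta$. By Step 1 and (4.1),

$$(E_kb^k)_j=\delta_j(F^k+o(1)),\qquad (E_kb^k)_i=o(\delta_j)\quad(i\in I\setminus\{j\}). \tag{4.2}$$

For $i\in I$, let $p_i^k=\Delta u_i^k+\lambda(E_kb^k)_i$. This is the negligible correction caused by the projection. If $p_i^k>0$, then $g_i^k=\inf C_i+o(1)$. If $p_i^k<0$, then $g_i^k=\sup C_i+o(1)$.

Give step $k$ the duration

$$h_k=\lambda\delta_j+\sum_{i\in I}|p_i^k|.$$

Fix $S>0$. Since $h_k$ is negligible and $W\delta_j\to\infty$, there is a $k_0\ge cW/2$ with $\sum_{k_0\le k<k_1}h_k=S+o(1)$. Place the iterate $u^k$ at time $t_k=\sum_{k_0\le l<k}h_l$. Let $\tau^k=\lambda\delta_j(k-k_0)$. Let $P_i^{+,k}$ and $P_i^{-,k}$ be the sums of the positive parts and of the negative parts of $p_i^l$ over $k_0\le l<k$.

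Apply Lemma 3.1 to $u^k$ and $u^l$. If the index it supplies lies outside $I$, the corresponding residuals are $o(1)$. If it lies in $I$, we use $|\Delta u_i^k|\le(2+\beta)h_k$. In both cases

$$\mu\|u^k-u^l\|\le(2+\beta)|t_k-t_l|+o(1).$$

By the Arzelà–Ascoli argument, along a subsequence the quantities $u,g,r,F,\tau,P_i^\pm$ converge uniformly to Lipschitz functions of $t\in[0,S]$. We keep the same letters for the limits. They satisfy $g\in\bar C$, $g-r\in\bar C$, and $r_i=0$ for $i\notin I$.

The functions $\tau$ and $P_i^\pm$ are nondecreasing. By (4.2), almost everywhere,

$$\dot\tau+\sum_{i\in I}(\dot P_i^++\dot P_i^-)=1, \tag{4.3}$$

$$\dot u_j=-F\dot\tau+\dot P_j^+-\dot P_j^-,\qquad \dot u_i=\dot P_i^+-\dot P_i^-\quad(i\in I\setminus\{j\}). \tag{4.4}$$

Moreover, $\dot P_i^+>0$ only where $g_i=\inf\bar C_i$, and $\dot P_i^->0$ only where $g_i=\sup\bar C_i$. We also have

$$Fr_j\ge r_j^2/(3+2\beta). \tag{4.5}$$

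Indeed, by Step 1, (P1) and (P3), $r_j^k$ is within $o(1)$ of a number $\hat r$ lying between $0$ and $T_j(u^k)$. Since $s_j\le\beta+|T_j(u^k)|$, we get $|F^k|\ge|\hat r|/(1+\beta+|\hat r|)$. Now (4.5) follows from $|r_j^k|\le2+\beta$.

*Step 3. Decay along the path.* Consider an interior time at which all the derivatives exist, (4.3) and (4.4) hold, and $\dot u\ne0$. The inequalities of Lemma 3.1 pass to the limit functions and to their derivatives. So there is an $i$ for which $\dot u_i,\dot g_i,\dot r_i$ have the same sign and modulus at least $\mu\|\dot u\|$.

Since $\dot r_i\ne0$, we have $i\in I$. Since $\dot g_i\ne0$ and $g_i$ stays in $\bar C_i$, the value $g_i$ is not an endpoint, and so $\dot P_i^\pm=0$. Since $\dot u_i\ne0$, (4.4) now forces $i=j$ and $\dot u_j=-F\dot\tau$. Thus, almost everywhere,

$$\|\dot u\|\le(1+\beta)\dot\tau/\mu.$$

For $i\in I$ the two endpoints of $\bar C_i$ differ, so at most one of $\dot P_i^\pm$ is nonzero. Hence (4.3) and (4.4) give

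$$1\le B_1\dot\tau,\qquad B_1=1+n(1+\beta)(1+1/\mu).$$

Because $g-r\in\bar C$, we have $r_j\dot P_j^+\le0\le r_j\dot P_j^-$. By (4.4) and (4.5),

$$r_j\dot u_j\le-\kappa r_j^2,\qquad \kappa=1/((3+2\beta)B_1).$$

Where $\dot u=0$, this forces $r_j=0$. Where $\dot u\ne0$, we have $\dot r_j/\dot u_j\ge\mu$. In either case $r_j\dot r_j\le-\mu\kappa r_j^2$, so

$$c\le|r_j(S)|\le(2+\beta)\exp(-\mu\kappa S).$$

This is false for large $S$. Hence $r_j^k$ is negligible, and the induction is complete. ∎

**THEOREM 4.1.** For every problem in $\mathcal Q(\beta,\gamma,\mu)$ and every $u^0$, Algorithm 3.2 converges to $u^*$. More precisely, $\|u^k-u^*\|=O(k^{-\omega})$ for every $\omega\in(0,1)$ smaller than all the differences $|\omega_i-\omega_j|$, $i\ne j$.

PROOF. Write $x^k=u^k-u^*$, and choose $b$ with $\max_i\omega_i<b<1$. For large $k$, apply Lemma 4.1 to the iterates $u^{k-W},\dots,u^k$, with

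$$W=\lceil k^b\rceil,\qquad e_i=k^{-\omega_i},\qquad R=\max\Big\{k^{-\omega},\ \max_{k-W\le l\le k}\|x^l\|\Big\}.$$

If $\omega_i>\omega_j$, then $\delta_i/\delta_j\le k^{\omega_j-\omega_i}(1+s_ik^\omega)\to0$, so (4.1) holds. The other hypotheses hold because $W/k\to0$ and $W\min_i e_i\to\infty$.

Put $v_k=k^\omega\|x^k\|$. Since $\Lambda>4$ and $W\le k/2$, we obtain $v_k\le\frac12\max\{1,\max_{l\le k}v_l\}$ for all large $k$. Thus $v_k$ is bounded. ∎

**THEOREM 4.2.** Let $0<\varepsilon\le\theta/2$, with $\theta$ as in Lemma 4.1, and let $W=\lceil\varepsilon^{-n}/\theta\rceil$. The following statements hold for every problem in $\mathcal Q(\beta,\gamma,\mu)$ and every $u^0$.

(i) Let $\pi$ be such that $\pi(i)<\pi(j)$ implies $s_i\ge s_j$. Then Algorithm 3.1 with the constant matrix $E_k=E^\pi$ satisfies

$$\|u^k-u^*\|\le\Lambda^W2^{-\lfloor k/W\rfloor}\|u^0-u^*\|. \tag{4.6}$$

(ii) If $2^{\lfloor H/W\rfloor}\ge2(\Lambda^WW^n)^{n!}$, then each period of Algorithm 3.3 reduces the error by at least one half. In particular, the algorithm converges linearly, uniformly over the class.

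PROOF. Write $x^k=u^k-u^*$, and assume $x^0\ne0$.

(i) For this $\pi$, condition (4.1) holds for every $R$. Lemma 4.1 therefore gives

$$\|x^k\|\le\tfrac12\max_{k-W\le l<k}\|x^l\|\qquad(k\ge W).$$

Together with (3.3), this proves (4.6) by induction.

(ii) We first show that, for any constant matrix $E^\pi$,

$$\|x^k\|\le\Lambda^WW^n\|x^0\|\quad\text{for all }k. \tag{4.7}$$

Put $R_0=\Lambda^{W+1}\|x^0\|$. One of the $n+1$ disjoint intervals $(R_0W^j,R_0W^{j+1}]$, $0\le j\le n$, contains no $s_i$. Let $R$ be its left endpoint. For each $i$, either $s_i\le R$ and $\varepsilon^{\pi(i)}\le\delta_i\le2\varepsilon^{\pi(i)}$, or $s_i>RW$ and $\delta_i>1$. So (4.1) holds for this $R$.

By (3.3), $\|x^k\|\le R/\Lambda$ for $k\le W$. Suppose that this bound holds before some $k>W$. Then $\|x^k\|\le R$ by (3.3), and Lemma 4.1 improves this to $\|x^k\|\le R/\Lambda$. This proves (4.7).

In each period, at least one block of $H$ steps uses a matrix to which (4.6) applies. Every other block obeys (4.7). Multiplying these estimates gives the assertion. ∎

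For the hypothesis (2.4), these results cannot be extended further.

**Corollary 4.1.** Let $M$ and $N\ge0$ be given. The following are equivalent, where $q$ ranges over $\mathbb R^n$ and $m$ over all mappings satisfying (2.4).

(a) Every problem (2.2) has at most one solution.

(b) Condition (2.5) holds.

(c) For every $q$ and $m$, Algorithm 3.2 converges to a limit independent of $u^0$.

(d) There is one periodic sequence of positive diagonal matrices $E_k$ for which, for every $q$ and $m$, Algorithm 3.1 converges linearly to a limit independent of $u^0$.

When these conditions hold, the limit is the unique solution of (2.2).

PROOF. By Lemma 2.1 and Theorems 4.1 and 4.2, (b) implies (c) and (d). Each of (c) and (d) implies (a), because solutions are fixed points.

Suppose that (2.5) fails at $x\ne0$. For each $i$ with $|x_i|\le(N|x|)_i$, choose a row $A_i$ with $|A_i|\le N_i$ and $A_ix=x_i$. Let the other rows of $A$ be zero. Then $y=x-Ax$ and $z=Mx$ satisfy $y_iz_i\le0$ for all $i$.

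Write $y=y^+-y^-$ and $z=z^+-z^-$, and take $m(u)=Au-y^-$ and $q=z^-$. The pair $(g(u),Mu+q)$ equals $(y^-,z^-)$ at $u=0$ and $(y^+,z^+)$ at $u=x$. Both points solve (2.2), so (a) fails. ∎

**Special Cases 4.1.**

i) For $\lambda=1$, the spectral condition of [4, Theorem 4.2] implies $\sigma(N+|I-EM|)<1$. Choose $w>0$ with $(N+|I-EM|)w<w$. An index maximizing $|x_i|/w_i$ then verifies (2.5).

ii) By compactness, (2.5) holds for every P-matrix $M$ when $N$ is small enough. No definiteness or diagonal dominance is needed.

iii) By Lemma 2.1(a), Theorems 4.1 and 4.2 cover the range $\gamma<\alpha/\beta$ of [8]. This contains the range of [4, Theorem 4.3]. Those two results allow any closed convex set $C$, whereas ours require a box.

## 5. THE STATIONARY CASE.

The constant matrix in Theorem 4.2(i) depends on $T(u^*)$. We now show that a dependence of this kind cannot be avoided in the Jacobi and SOR methods.

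Number the coordinates $0,\dots,4$ modulo $5$, and let $(Zu)_i=u_{i-1}$. For $0<\gamma\le1/20$, put

$$G=10^4,\qquad t=G\gamma^{-4},\qquad M=I+tZ,\qquad m(u)=-\gamma Zu. \tag{5.1}$$

**THEOREM 5.1.** For the data (5.1), the problems (2.2), $q\in\mathbb R^5$, all belong to one class $\mathcal Q(1+t,\gamma,\mu)$. Let $0<\lambda\le1$, let $E$ be any positive diagonal matrix, and let $L$ be zero, the strictly lower part of $M$, or the strictly upper part of $M$. Then there is a $q$ for which Algorithm 3.1, with $E_k=E$ and $L_k=L$, has one of the following properties.

(a) Near $u^*$ the iteration is affine and has an eigenvalue of modulus greater than $1$.

(b) Some sequence of iterates is bounded and does not converge.

In particular, $u^*$ is not globally asymptotically stable.

The oscillation in (b) comes from the next lemma. It describes a feedback loop in which one variable can rise only slowly and the next can fall only slowly.

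**Lemma 5.1.** Let $G=10^4$, $0<\lambda\le1$, $0<e\le1/2000$, $h=\lambda e$, $p\in\{1,3\}$ and $\nu\in\{0,1\}$. Let $\alpha_k,\alpha'_k\in[0.99,1.01]$ be arbitrary. Suppose that

$$\begin{aligned}\Delta y_0^k&=-h(y_0^k+Gy_4^{k+\nu}),\\ \Delta y_p^k&=\min\{\lambda(y_{p-1}^k-y_p^k),\ h\alpha_k\},\\ \Delta y_{p+1}^k&=\max\{\lambda(y_p^k-y_{p+1}^k),\ -h\alpha'_k\},\\ \Delta y_j^k&=\lambda(y_{j-1}^k-y_j^k)\quad\text{for the other two indices }j,\end{aligned} \tag{5.2}$$

with $y_j^0=20G$ for $j<p$ and $y_j^0=-20$ for $j\ge p$. Then $|y_j^k|\le6G^2$ for all $j$ and $k$, and $y_p^k$ does not converge.

PROOF. Write

$$\xi=y_0/G,\quad v=y_{p-1},\quad y=y_p,\quad w=y_{p+1},\quad z^k=y_4^{k+\nu},\quad \zeta=\xi+z.$$

We repeatedly use the fact that $d^{k+1}\le(1-\lambda)d^k+Bh$ and $d^0\le Be$ imply $d^k\le Be$ for all $k$. In particular, for an index governed by the last line of (5.2), the bound $|\Delta y_{j-1}|\le Bh$ implies $|y_j-y_{j-1}|\le Be$ and $|\Delta y_j|\le Bh$.

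*Step 1. Estimates.* From $\Delta y\le1.01h$ we get $y-w\le1.01e$. Hence $|\Delta w|\le1.01h$, and then $|\Delta z|\le1.01h$ and $|z-w|\le3.03e$.

Next, $\Delta\xi=-h\zeta$ and $\zeta^{k+1}=(1-h)\zeta^k+\Delta z^k$, so $|\zeta|\le1.01$. It follows that $|\Delta v|\le1.01Gh$ and $|v-y_0|\le2.02Ge$. Since $\Delta y\le\lambda(v-y)$, we also get $y-v\le1.01Ge$. Thus, at all times,

$$\begin{gathered}y\le w+0.002,\qquad |z-w|\le0.002,\qquad |\xi+z|\le1.01,\\ |v/G-\xi|\le0.002,\qquad y\le G(\xi+0.002).\end{gathered} \tag{5.3}$$

If $y\ge2$, then (5.3) gives $v<0$, so $y$ decreases. Hence $y\le3$ always. For $j\ge1$, the value $y_j^{k+1}$ lies between $y_j^k$ and $y_{j-1}^k$. We therefore obtain, in turn, $w,z\le3$; $y_0\ge-5G$; all $y_j\ge-5G$; $y_0\le6G^2$; and all $y_j\le6G^2$.

Call a time *low* if $w\le y\le-19$. The time $0$ is low. We show that each low time $k_0$ is followed by a time with $y>0.95$, and then by another low time.

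*Step 2. The rise.* Put $\phi=\xi+y$. We claim that, from $k_0$ up to and including the first time when $y>0.95$,

$$w\le y,\qquad \phi^k\ge0.98-2(1-h)^{k-k_0}. \tag{5.4}$$

Whenever $w\le y$, (5.3) gives $|z-y|\le0.004$. In particular, (5.4) holds at $k_0$.

Suppose that (5.4) holds at $k$ and that $y^k\le0.95$. If $y^k\le-2$, then $\xi^k\ge0.98$. Otherwise $(k-k_0)h>16$, so $\phi^k\ge0.97$ and $\xi^k\ge0.02$. In both cases $v^k\ge180$, and so $\Delta y^k=h\alpha_k\ge0.99h$. Therefore $w^{k+1}\le y^{k+1}$, and

$$\phi^{k+1}=(1-h)\phi^k+h(y^k-z^k)+\Delta y^k\ge(1-h)\phi^k+0.98h.$$

This proves the claim. It also shows that there is a first time $k_1>k_0$ with $y>0.95$.

*Step 3. The fall.* At $k_1$ we have $\phi\ge0.97$ and $|z-y|\le0.004$. Hence $\zeta\ge0.96$ and $\xi\le1.01-z\le0.07$. Since $\Delta\zeta\ge-2.02h$ always,

$$\xi^{k_1+l}\le0.07-0.96\,lh+1.01(lh)^2.$$

Choose $l$ with $0.4\le lh\le0.5$. Then $\xi\le-0.15$, and (5.3) gives $y\le-1000$.

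During the next $\lceil30/h\rceil$ steps, $y\le-900$. In these steps, $w$ decreases by at least $0.99h$ whenever $w>-20$. Since $w\le3$, we reach a time with $w\le-20$ and $y\le-900$.

From then on, as long as $y<w$, the variable $w$ does not increase, (5.3) gives $v\ge18G$, and $\Delta y\ge0.99h$. So there is a first time with $w\le y$. At that time $y\le-20+1.01h$, and the time is low. ∎

PROOF OF THEOREM 5.1. If $x\ne0$, there is an $i$ with $x_i\ne0$ and $x_ix_{i-1}\ge0$. Indeed, if $x$ has a zero entry, take a nonzero entry that follows a zero one. If it has none, the signs cannot alternate around a cycle of odd length. For this $i$, the numbers $x_i$, $x_i+\gamma x_{i-1}$ and $x_i+tx_{i-1}$ have the same strict sign. Compactness gives (2.3).

Let $a,s\ge0$ satisfy $(a,s)=0$. Taking $u^*=(I+\gamma Z)^{-1}a$ and $q=s-Mu^*$, we obtain a problem with $g(u^*)=a$ and $T(u^*)=s$. With $E=\operatorname{diag}(e_i)$, the errors $x^k=u^k-u^*$ satisfy

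$$\Delta x_i^k=-\lambda\min\big\{a_i+x_i^k+\gamma x_{i-1}^k,\ \ e_i(s_i+x_i^k+tx_{i-1}^{k+\nu_i})\big\}. \tag{5.5}$$

Here $\nu_i=1$ if the entry $M_{i,i-1}$ belongs to $L$, and $\nu_i=0$ otherwise. We assume that (a) holds for no $q$, and prove (b).

*Step 1. Linear tests.* Given a set $J$ of indices, take $(a_i,s_i)=(1,0)$ for $i\in J$ and $(a_i,s_i)=(0,1)$ otherwise. Near $x=0$, the recursion (5.5) is linear, with characteristic polynomial

$$\prod_i(z-1+d_i)+\Gamma z^\nu\prod_id_i. \tag{5.6}$$

Here $d_i=\lambda e_i$ for $i\in J$ and $d_i=\lambda$ otherwise, $\Gamma=t^{|J|}\gamma^{5-|J|}$, and $\nu=\sum_{i\in J}\nu_i$. By assumption, (5.6) has no zero with $|z|>1$.

We use the following consequence of the total nonnegativity of the Hurwitz matrix [18]. If a real polynomial $\sum c_jw^j$ with $c_0>0$ has no zero in $\operatorname{Re}w>0$, then

$$c_j\ge0,\qquad c_0c_3\le c_1c_2,\qquad c_0c_4\le c_2^2. \tag{5.7}$$

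First take $J=\{i\}$ and $z=1+\lambda w$. Then (5.7) applies to

$$(1+w/e_i)(1+w)^4+G(1+\lambda w)^\nu,\qquad\nu\le1.$$

It gives

$$(1+G)(1+4/e_i)\le(6+4/e_i)^2\le(1+4/e_i)(36+4/e_i).$$

Hence $e_i<1/2000$ for every $i$.

Next let $J$ consist of the indices of the three largest $e_i$. Denote the largest by $e$ and the third largest by $e'$. Put $K=t/\gamma$, so that $\Gamma=GK^2$. With $z=(1+w)/(1-w)$, we find that (5.7) applies to

$$\prod_{j=1}^5(1+\tau_jw)+\Gamma(1+w)^\nu(1-w)^{5-\nu},\qquad\nu\le3,$$

where $\tau_1\ge\dots\ge\tau_5\ge1$ are the numbers $2/d_i-1$. In particular, $\tau_3=2/(\lambda e)-1$ and $\tau_1=2/(\lambda e')-1$.

Let $P=\tau_1\tau_2$. If $\nu\le2$, then $0\le c_1\le5\tau_1-\Gamma$. If $\nu=3$, then $0\le c_2\le10P-2\Gamma$. In both cases $\Gamma\le5P$. The coefficients of $(1+w)^\nu(1-w)^{5-\nu}$ have modulus at most $10$, so

$$c_0\ge\Gamma,\qquad c_1\le5\tau_1+\Gamma,\qquad c_2\le60P,\qquad c_3\ge P(\tau_3-50).$$

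By (5.7), $\Gamma(\tau_3-110)\le300\tau_1$. Since $\tau_3-110\ge1/(\lambda e)$, we conclude that

$$e'\le\frac{600\,e}{GK^2}. \tag{5.8}$$

*Step 2. The oscillation.* Rotate the indices in (5.5) so that $e_0=e$. One of the pairs $\{1,2\}$ and $\{3,4\}$ avoids the index of the second largest step. Call this pair $\{p,p+1\}$. Then $e_p,e_{p+1}\le e'$.

Take $s_0=0$, take $a_j=0$ for $j\ge1$, and take $s_j=\gamma^je/e_j$ for $j=p,p+1$. The number $a_0$ and the other two numbers $s_j$ will be chosen large. Put $y_j=x_j/(-\gamma)^j$. Rows $p$ and $p+1$ of (5.5) become the corresponding rows of (5.2), with

$$\alpha_k=1-\frac{e_p}{e}\big(y_p^k-Ky_{p-1}^{k+\nu_p}\big),\qquad \alpha'_k=1+\frac{e_{p+1}}{e}\big(y_{p+1}^k-Ky_p^{k+\nu_{p+1}}\big).$$

Define a sequence by (5.2), with $\nu=\nu_0$, with the initial values of Lemma 5.1, and with these $\alpha_k,\alpha'_k$ truncated to $[0.99,1.01]$. The definition is not circular, because the last line of (5.2) uses only old values. By Lemma 5.1, the sequence is bounded by $6G^2$ and does not converge.

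By (5.8), the untruncated numbers satisfy

$$|\alpha_k-1|,\ |\alpha'_k-1|\le\frac{600}{GK^2}\cdot2K\cdot6G^2=7200\gamma^5<0.01.$$

So the truncation never acts. Finally, choose $a_0$ and the remaining two $s_j$ so large that, along this bounded sequence, the minimum in (5.5) is always the second term in row $0$ and the first term in the other two rows. The sequence then satisfies (5.5), and (b) follows. ∎

**Remark 5.1.** The value of (5.6) at $z=0$ is a nonzero polynomial in $\lambda,e_0,\dots,e_4$. Hence, outside a null set of parameters, every affine piece of the iteration is invertible, and preimages of null sets are null. In case (a), a convergent sequence must eventually lie in a proper affine subspace. So, for almost all parameters, (a) implies that the iteration fails to converge from almost every starting point.

**Remark 5.2.** The failure is caused by the motion of the obstacle. Keep $M$, but let $m=0$. Take $\lambda=1$, let $L$ be the strictly lower part of $M$, and let $E=\operatorname{diag}(1,1,1,1,\varepsilon)$ with $\varepsilon=1/(1+t^5)$.

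Then $u_3^{k+1}$ is a nondecreasing function of $u_4^k$ with Lipschitz constant $t^4$. Consequently $u_4^k\mapsto u_4^{k+1}$ is a contraction with factor $1-\varepsilon$. This one stationary method therefore converges linearly for every $q$.

## CONCLUSION.

The variable step matrices in Noor's algorithm strictly increase what its Jacobi and SOR forms can do. On the class $\mathcal Q(\beta,\gamma,\mu)$, each problem is solved by one of $n!$ constant matrices, and cycling through these matrices solves all the problems at a uniform linear rate. For the data (5.1), no single constant matrix gives a globally asymptotically stable Jacobi or SOR iteration for all $q$.

The constant $\theta$ was obtained by compactness, and we make no claim of practical efficiency. We have not determined whether five is the least order of a counterexample, or whether Theorem 5.1 extends to arbitrary strictly triangular matrices $L$.
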